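\documentclass[10pt, twocolumn, final]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\begin{document}
\title{On the Exchange Rate Between Non-Gaussian Side Information at Transmitter and Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gaussian channel with input power $P$ and Gaussian interference of power $Q$, where the interference is observed several times through independent additive noises. Peng and Rajan showed that if these noises are Gaussian, it does not matter which terminal holds the observations. We determine what remains of this equivalence when the observation noises are identically distributed but otherwise arbitrary, in the regime $P\ge Q\to\infty$ with unit channel noise. Write the capacity lost to the interference as $(t_n+o(1))\frac12\log Q$ when the transmitter holds all $n$ observations, and as $(r_n+o(1))\frac12\log Q$ when the receiver does. A pair of sequences occurs if and only if $t_0=r_0=1$ and $0\le r_n\le t_n\le\min\{t_{n-1},\,r_n+n(r_{n-1}-r_n)\}$ for all $n\ge1$. In particular, if $n$ observations remove the interference at the receiver in this sense, then $n$ observations can be worthless at the transmitter, but $n+1$ always suffice. The key inequality has a non-asymptotic form, which also covers non-identical noises. No such guarantee holds for divided observations: for every $n\ge2$, it can happen that $n$ observations at either terminal remove the interference while $n-1$ at each terminal are worthless.
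\end{abstract}

\section{INTRODUCTION}
Let the output of a memoryless channel be
\begin{equation}
Y=X+S+Z_0,\label{eq:chan}
\end{equation}
where the input $X$ has power $P$, and the interference $S\sim\mathcal N(0,Q)$ and the noise $Z_0\sim\mathcal N(0,N_0)$ are independent. Each terminal holds some of the observations $M_i=S+Z_i$, whose noises are independent. For $Z_i\sim\mathcal N(0,N_i)$, Peng and Rajan~\cite{PR,PR2} found the capacity to be $\frac12\log(1+\frac{P}{\mu Q+N_0})$ with $1/\mu=1+\sum_iQ/N_i$, however the observations are divided. One transmitter observation is therefore worth exactly one receiver observation. We keep $S$ and $Z_0$ Gaussian, let the law of the $Z_i$ be arbitrary, and ask how far this statement extends.

The two terminals use an observation differently. The receiver can exploit the whole shape of the posterior law of $S$. The transmitter can translate the posterior, but the receiver then does not know its shape. For Gaussian observations the shape is always the same. In general it is random, and this can cost the transmitter almost all of the capacity.

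Our first result (Theorem~\ref{thm:bound}) is that this cost is nevertheless controlled. When $P\ge\max\{Q,N_0\}$, moving $n$ observations from the receiver to the transmitter costs at most the sum of their marginal values at the receiver, plus $O(n)$ nats. The transmitter achieves this by precoding against a random sample from its posterior. Our main result (Theorem~\ref{thm:region}) is that, for identically distributed noises and $P\ge Q\to\infty$, this inequality and the obvious monotonicity relations are the only constraints on the pre-logs. Every pair of transmitter and receiver profiles that obeys them occurs. We deduce the exact worst-case exchange rate between $k$ receiver and $m$ transmitter observations (Corollary~\ref{cor:rate}). We also show that the guarantee is lost when the observations are divided between the terminals (Theorem~\ref{thm:split}).

Costa~\cite{Costa} treated a noiseless observation at the transmitter, using the formula of Gel'fand and Pinsker~\cite{GP}. That formula was extended to two-sided information in~\cite{CC}. Costa's result holds for arbitrary interference~\cite{CL,ESZ}. The closest negative result we know is due to Cohen and Zamir~\cite{CZ}, who obtained an unbounded loss for discrete inputs and a non-Gaussian channel noise built from a difference set. Khisti \emph{et al.}~\cite{Khisti} bound the capacity when one transmission must cope with several known interference sequences. Xu \emph{et al.}~\cite{Xu} give conditions under which a noisy state observation is useless to the encoder of a discrete channel. The closest positive result is that of Bergel, Yellin and Shamai~\cite{BYS}, who give achievable rates for general, dependent noise and interference, chiefly in terms of second moments. To our knowledge, no earlier work compares the two placements as the number of non-Gaussian observations varies.

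We borrow several tools. The proof of Theorem~\ref{thm:bound} uses scalar modulo precoding~\cite{ESZ}, the argument behind Han's inequality~\cite{Han}, and the exchangeability of a signal with a posterior sample (the Nishimori identity). Our examples combine Shamir's secret sharing~\cite{Shamir} with a digit representation in the spirit of~\cite{ADT}. Their converse rests on the finite field Kakeya maximal theorem of Ellenberg, Oberlin and Tao~\cite{EOT}, which builds on Dvir's method~\cite{Dvir}. Other entropy forms of Kakeya estimates appear in~\cite{GR}.

Section~\ref{sec:model} gives the model and the non-asymptotic bound. Section~\ref{sec:region} characterizes the pre-logs. Section~\ref{sec:special} treats the exchange rate and divided observations, and Section~\ref{sec:concl} concludes.

\section{SYSTEM MODEL and CAPACITY BOUND}\label{sec:model}
\subsection{Channel Model}
The variables $S,Z_0,Z_1,Z_2,\ldots$ are independent, and are drawn afresh for each use of the channel~(\ref{eq:chan}). No assumption is made on the laws of $Z_1,Z_2,\ldots$, which both terminals know. The transmitter knows $M_T=(M_1,\ldots,M_{n_1})$ non-causally, and the receiver knows the next $n_2$ observations, $M_R$. Let $C(n_1,n_2)$ be the capacity under the average power constraint $P$, and put
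\[
C_T(n)=C(n,0),\qquad C_R(n)=C(0,n).
\]
Let $C_R^{-i}(n)$ be the capacity when the receiver holds all of $M_1,\ldots,M_n$ except $M_i$. Every one of these capacities is at most the interference-free capacity
\[
C_0=\tfrac12\log(1+P/N_0).
\]
Logarithms are natural. A variable is \emph{drawn from} $\Omega$ if it is produced from $\Omega$ and fresh randomness.

We need three standard bounds.

\begin{lem}\label{lem:basic}
For every $\hat S$ of finite variance drawn from $M_T$, the capacity $C=C(n_1,n_2)$ satisfies
\begin{align}
C&\le\tfrac12\log2\pi e(P+Q+N_0)-h(S+Z_0|M_T,M_R),\label{eq:up}\\
C&\ge\tfrac12\log(2\pi eP)-h(S+Z_0|M_R),\label{eq:low}\\
C&\ge\tfrac12\log(12P)-h(S-\hat S+Z_0|M_R).\label{eq:mod}
\end{align}
\end{lem}

\emph{Proof:} For~(\ref{eq:up}), give $M=(M_T,M_R)$ to both terminals. Given $M$, the input is independent of $S$, so $\E\operatorname{Var}(Y|M)\le P+Q+N_0$ and $h(Y|X,M)=h(S+Z_0|M)$. For~(\ref{eq:low}), use an independent Gaussian input and $h(Y|M_R)\ge h(X)$.

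For~(\ref{eq:mod}), reduce modulo the centered interval of length $\sqrt{12P}$. Let $V$ be an independent uniform input on this interval, and send the reduction of $V-\hat S$, which has power $P$. The reduced output is the reduction of $V+(S-\hat S+Z_0)$, and reduction does not increase differential entropy. \hfill$\blacksquare$

\subsection{Capacity Bound}
\begin{thm}\label{thm:bound}
For all $P,Q,N_0>0$, all $n\ge1$ and all independent observation noises,
\begin{equation}
C_R(n)-C_T(n)\le\sum_{i=1}^n\left[C_R(n)-C_R^{-i}(n)\right]+\kappa_n,\label{eq:exchange}
\end{equation}
where $\kappa_n=1+\frac12\log\frac{\pi e}{6}+\frac n2\log\left(1+\frac{Q+N_0}{P}\right)$.
\end{thm}

\emph{Remark:} If $P\ge\max\{Q,N_0\}$, then $\kappa_n\le1.18+0.55n$. For identically distributed noises the sum in~(\ref{eq:exchange}) is $n[C_R(n)-C_R(n-1)]$. Applying this to $n+1$ observations and using $C_R(n+1)\le C_0$ gives
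\[
C_0-C_T(n+1)\le(n+1)\left[C_0-C_R(n)\right]+\kappa_{n+1}.
\]
Thus, if $n$ observations bring the receiver within a constant of $C_0$, then $n+1$ do the same for the transmitter, whatever the noise law.

\emph{Proof:} Write $M=(M_1,\ldots,M_n)$ and $Z=(Z_1,\ldots,Z_n)$, and let the subscript $-i$ delete the $i$th entry. Put
\[
h_*=h(S+Z_0|M),\qquad h_i=h(S+Z_0|M_{-i}).
\]
The transmitter draws $S'$ from the conditional law of $S$ given $M$, and uses $\hat S=S'$ in~(\ref{eq:mod}). We bound the entropy of the residual $W=S-S'+Z_0$ in two steps.

\emph{Entropy given the sample:} Let $Z_i'=M_i-S'$. Since $(S',M)$ has the law of $(S,M)$, the variables $S',Z_1',\ldots,Z_n'$ are independent. Moreover,
\begin{align*}
h(W|S',Z')&=h(S+Z_0|S',M)=h_*,\\
h(W|S',Z'_{-i})&=h(S+Z_0|S',M_{-i})\le h_i.
\end{align*}
By the chain rule and this independence,
\begin{align}
h(W|S')-h_*&=\sum_iI(W;Z_i'|S',Z_1',\ldots,Z_{i-1}')\nonumber\\
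&\le\sum_iI(W;Z_i'|S',Z_{-i}')\nonumber\\
&\le\sum_i(h_i-h_*).\label{eq:han}
\end{align}

\emph{Dependence on the sample:} We claim that $I(W;S')\le1$. Let $\Delta=S'-S$. The pair $(S,S')$ is exchangeable and $S$ is independent of $Z$, so
\[
I(W;S')\le I(\Delta;S')=I(\Delta;S)\le I(\Delta;S|Z).
\]
The vector $A=(M_i-M_1)_{i\ge2}$ is a function of $Z$. Let $\nu_A$ be the law of $Z_1$ given $A$. By Bayes' rule, $Z_1'$ is drawn from the law proportional to $e^{-(M_1-z)^2/2Q}\nu_A(dz)$. Now $\Delta=Z_1-Z_1'$. Hence, given $Z$ and $S=s$, the law of $\Delta$ is
\[
p_s(d\delta)\propto e^{-(s+\delta)^2/2Q}\,\tilde\nu_Z(d\delta),
\]
where the probability measure $\tilde\nu_Z$ does not depend on $s$. For fixed $Z$ this is an exponential family in $s$. If $m_Z(s)$ is the mean of $p_s$, then
\[
D(p_s\|p_{\tilde s})+D(p_{\tilde s}\|p_s)=(\tilde s-s)\big(m_Z(s)-m_Z(\tilde s)\big)/Q.
\]
Let $\tilde S$ be a copy of $S$ independent of $(S,Z)$. Convexity of divergence and $\E\tilde S=0$ give
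\begin{align*}
I(\Delta;S|Z)&\le\E D(p_S\|p_{\tilde S})=-\E[S\Delta]/Q\\
&=\E\operatorname{Var}(S|M)/Q\le1,
\end{align*}
which proves the claim.

Combining the claim with~(\ref{eq:mod}) and~(\ref{eq:han}),
\[
C_T(n)\ge\tfrac12\log(12P)-1-\sum_ih_i+(n-1)h_*.
\]
By~(\ref{eq:up}), $h_i\le\frac12\log2\pi e(P+Q+N_0)-C_R^{-i}(n)$. By~(\ref{eq:low}), $h_*\ge\frac12\log(2\pi eP)-C_R(n)$. Substituting yields~(\ref{eq:exchange}). \hfill$\blacksquare$

\section{RESIDUAL EXPONENTS and ACHIEVABILITY}\label{sec:region}
From now on $N_0=1$, and $Z_1,Z_2,\ldots$ have a common law $F$. A \emph{family} is a sequence of triples $(P,Q,F)$ with $P\ge Q\to\infty$. Its \emph{residual exponents} are the limits, when they exist,
\[
\beta(n_1,n_2)=\lim\frac{C_0-C(n_1,n_2)}{\frac12\log Q}.
\]
Informally, the uncanceled interference acts like noise of power $Q^\beta$. It is the analogue of the term $\mu Q$ in~\cite{PR}. We put $t_n=\beta(n,0)$ and $r_n=\beta(0,n)$.

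\subsection{The Exponent Region}
\begin{thm}\label{thm:region}
Two sequences $(t_n)_{n\ge0}$ and $(r_n)_{n\ge0}$ are the exponents of some family if and only if $t_0=r_0=1$ and, for all $n\ge1$,
\begin{equation}
0\le r_n\le t_n\le\min\{t_{n-1},\ r_n+n(r_{n-1}-r_n)\}.\label{eq:region}
\end{equation}
The family can be chosen with $P=Q$ and with every $F$ finitely supported.
\end{thm}

\emph{Remark:} Gaussian observations give only the sequences with $t_n=r_n=r_1$ for all $n\ge1$. In general $t_n$ can exceed $r_n$ by the full amount $1$. This cannot happen often, because~(\ref{eq:region}) telescopes to $\sum_{n\ge1}(t_n-r_n)/n\le1$.

\emph{Proof:} We begin with the outer bound. Since $C(0,0)=\frac12\log(1+\frac P{Q+1})$ and $P\ge Q$, we have $t_0=r_0=1$. Clearly $r_n\ge0$ and $t_n\le t_{n-1}$. By~(\ref{eq:up}) and~(\ref{eq:low}), $C_T(n)\le C_R(n)+\frac12\log(1+\frac{Q+1}P)$, so $r_n\le t_n$. The last inequality is Theorem~\ref{thm:bound}.

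The rest of this section constructs the families. We first realize any linear observation scheme over a finite field by real additive noise. We then compute the exponents of such a scheme, and finally choose the scheme.

\subsection{Linear Schemes and Their Realization}
A \emph{linear scheme} consists of integers $d\ge a\ge1$ and, for each prime $q$, a random matrix $\Theta$ over $\F=\F_q$ with $d$ columns and a fixed number of rows. Let $s$ be uniform on $\F^d$. Its first $a$ coordinates, $\sigma=\pi s$, play the role of the interference. The other coordinates are called \emph{hidden}, and will be placed below the channel noise level.

Let $(\Theta_i,\xi_i)$ be i.i.d.\ and independent of $s$, with $\Theta_i$ distributed as $\Theta$ and $\xi_i$ uniform on $\ker\Theta_i$. The $i$th observation is
\[
O_i=(\Theta_i,\ s+\xi_i).
\]
Given any set of observations, $s$ is uniform on a known coset of the intersection of their kernels. Let $O_T$ be the first $n_1$ observations and $O_R$ the next $n_2$. Define
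\begin{align*}
\Lambda^+&=\inf H(\sigma+x|O_R),\\
\Lambda^-&=\inf\big[H(\sigma+x|U,O_R)+I(U;O_T|O_R)\big],
\end{align*}
where $x\in\F^a$ and the arbitrary auxiliary variable $U$ are jointly drawn from $O_T$. Asymptotic notation refers to $q\to\infty$, with the scheme and $n_1,n_2$ fixed.

\begin{lem}\label{lem:embed}
For every linear scheme there are powers $Q_q$, with $\frac12\log Q_q=(a+o(1))\log q$, and finitely supported laws $F_q$ such that, for all $n_1,n_2$ and uniformly in $P\ge Q_q$,
\[
\Lambda^--o(\log q)\le C_0-C(n_1,n_2)\le\Lambda^++o(\log q).
\]
\end{lem}

\emph{Proof:} We use two elementary facts. First, if $A$ has finite variance and $Z_0$ is independent of $(A,\Omega)$, then
\begin{equation}
h(A+Z_0|\Omega)=H(\fl A|\Omega)+O(1)\label{eq:round}
\end{equation}
with an absolute constant. Indeed, the left side equals
\begin{align*}
h(Z_0)&+H(\fl A|\Omega)-H(\fl A|A+Z_0,\Omega)\\
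&+I(A;A+Z_0|\fl A,\Omega).
\end{align*}
The last term is at most $\frac12\log2$. The subtracted term is at most the entropy of $\fl{A+Z_0}-\fl A$, an integer variable with bounded second moment.

Second, suppose that $A$ takes at most $N$ values, and that the law of $(A,\Omega)$ is changed by $\epsilon$ in total variation. Then $H(A|\Omega)$ changes by at most $\epsilon\log N+\log2$. To see this, write both laws as mixtures with a common component of weight $1-\epsilon$, and reveal the component. We call this fact \emph{continuity}. We apply it with $N=q^{O(1)}$ and $\epsilon=o(1)$, so the change is $o(\log q)$.

\emph{Noise generation:} Let
\[
g=\lceil\log q\rceil,\quad B=qg^2,\quad w_l=gB^{a-l},\quad Q=(gB^a)^2.
\]
Identify $\F$ with $\{0,\ldots,q-1\}$. For real $z$ and $v\in\mathbb Z^d$, put
\[
\psi(z)=\big(\fl{z/w_l}\bmod q\big)_{l=1}^d,\qquad\phi(v)=\sum_{l=1}^dv_lw_l.
\]
In words, split each base-$B$ digit of $z$ into three digits of radices $g,q,g$. Then $\psi$ reads the middle ones at the $d$ positions of weights $B^{a-1},\ldots,B^{a-d}$. We call the outer ones guard digits. The first $a$ entries of $\psi(z)$ depend only on $\fl z$, and the others only on the fractional part of $z$.

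Label the matrices by distinct integers $j(\Theta)$. Let the $u_i$ be uniform on $\{0,\ldots,g-1\}^d$, independently of everything else, and set
\[
Z_i=\phi(\xi_i)+q\phi(u_i)+B^{a+1}j(\Theta_i).
\]
For the real channel, define $s=\psi(S)$ and $\bar S=S-\phi(s)$, and define $\sigma$ and $O_i$ from this $s$.

\emph{$M_i$ reveals $O_i$:} We have $0\le\phi(\xi_i)+q\phi(u_i)\le B^a$ and $\sqrt Q=o(B^{a+1})$. So, with probability tending to one, $j(\Theta_i)$ is the integer nearest to $M_i/B^{a+1}$. Next, $Z_i/w_l$ is the sum of the $l$th entry of $\xi_i$, a multiple of $q$, and a number in $[0,\frac{qg-1}{B-1}]\subset[0,\frac1g]$. Hence $\psi(M_i)=s+\xi_i$ in $\F^d$ whenever the fractional part of each $S/w_l$ is below $1-1/g$. Each $S/w_l$ is Gaussian with standard deviation at least $B$, so this event also has probability tending to one. Thus $M_i$ yields an estimate $\hat O_i$ with $\Pr(\hat O_i\ne O_i)=o(1)$.

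\emph{$M_i$ reveals little else:} Let $c_i\in\{0,1\}^d$ record the carries in the addition of $s$ and $\xi_i$. With $s+\xi_i$ computed in $\F^d$,
\[
M_i=\bar S+\phi(s+\xi_i)+q\phi(u_i+c_i)+B^{a+1}j(\Theta_i).
\]
Let $n=n_1+n_2$, and put
\[
\eta=\big(\bar S,(u_i+c_i)_{i\le n}\big),\qquad G=\big(s,(\Theta_i,\xi_i)_{i\le n}\big).
\]
Then $M_i$ is a function of $(\eta,O_i)$.

Given $\bar S$, the probability that $s=v$ is proportional to $e^{-(\bar S+\phi(v))^2/2Q}$, and $0\le\phi(v)\le B^a$. The logarithms of these probabilities therefore differ by at most $(|\bar S|B^a+B^{2a})/Q$. Since $\E|\bar S|\le2\sqrt Q$, it follows that $d\log q-H(s|\bar S)\le3/g$. The carries are functions of $G$, and the $u_i$ are independent of $(G,\bar S)$, so
\[
I\big(G;(u_i+c_i)_{i\le n}\big|\bar S\big)\le nd\log\tfrac{g+1}g.
\]
Call the law of $(G,\eta)$ \emph{ideal} if $G$ is distributed as in the linear scheme and $\eta$ is independent of $G$, with its true marginal. The divergence of the true law from the ideal law is the sum of the two quantities just bounded. By Pinsker's inequality the two laws are $o(1)$ apart in total variation.

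\emph{Upper bound on the loss:} Take any rule for drawing $x$ from $O_T$, apply it to $\hat O_T$, and let $\hat S=-\sum_{l\le a}x_lw_l$. Then
\[
\fl{S-\hat S}=\fl{\bar S}+\sum_{l\le a}(\sigma_l+x_l)w_l
\]
is determined by $\fl{\bar S}$, the vector $\sigma+x\in\F^a$, and $a$ carry bits. In turn, $\fl{\bar S}$ is determined by $\fl{S/B^a}$ and $2a$ guard digits, so $H(\fl{\bar S})=O(\log g)$. By~(\ref{eq:mod}) and~(\ref{eq:round}),
\[
C_0-C(n_1,n_2)\le H(\sigma+x|\hat O_R)+O(\log g).
\]
Continuity gives the bound with $\Lambda^+$.

\emph{Lower bound on the loss:} Give $(\eta,O_T)$ to the transmitter and $(\eta,O_R)$ to the receiver. This cannot reduce the capacity. The converse of~\cite{GP,CC}, which uses only Fano's inequality and the Csisz\'ar sum identity, gives
\[
C(n_1,n_2)\le\sup\big[I(U;Y,\eta,O_R)-I(U;\eta,O_T)\big],
\]
where $(U,X)$ is drawn from $(\eta,O_T)$ and $\E X^2\le P$. Since $I(U;\eta,O_T)=I(U;\eta,O_T,O_R)$, the bracket is at most
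\[
h(Y)-h(Y|U,\eta,O_R)-I(U;O_T|\eta,O_R).
\]
Here $h(Y)\le\frac12\log2\pi e(4P+1)=C_0+O(1)$.

Put $x=\pi\psi(X)$. The vector $\pi\psi(X+S)$ is a function of $\fl{X+S}$, and it differs from $\sigma+x$ by an element of $\{0,1\}^a$. By~(\ref{eq:round}), $C_0-C(n_1,n_2)+O(1)$ is therefore at least the infimum of
\[
H(\sigma+x|U,\eta,O_R)+H(O_T|\eta,O_R)-H(O_T|U,\eta,O_R).
\]
Keep the rule that draws $(U,x)$, and replace the law of $(G,\eta)$ by the ideal one. By continuity the expression changes by $o(\log q)$, uniformly over rules. Under the ideal law it is an average, over $\eta$, of quantities that are each at least $\Lambda^-$. \hfill$\blacksquare$

\subsection{Exponents of a Linear Scheme}
Let $V_n=\pi\big(\bigcap_{i\le n}\ker\Theta_i\big)$, with $V_0=\F^a$. Given $n$ observations, $\sigma$ is uniform on a coset of the random subspace $V_n$. Let $v_n$ be a uniformly chosen vector of $V_n$. We show that the receiver loses the entropy of $v_n$ given $V_n$, whereas the transmitter loses its unconditional entropy.

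We use the following result~\cite[Theorem~1.3]{EOT}. For $f:\F^a\to[0,\infty)$ and a direction $\omega\in\mathbb P^{a-1}(\F)$, let $f^*(\omega)$ be the largest sum of $f$ over a line of direction $\omega$. Then
\begin{equation}
\sum_\omega f^*(\omega)^a\le c_a\,q^{a-1}\sum_yf(y)^a,\label{eq:eot}
\end{equation}
where $c_a$ depends only on $a$.

\begin{lem}\label{lem:kakeya}
Let $y$ and $v$ be random vectors in $\F^a$, and let $\ell=y+\F v$. If $y$ is uniform on $\ell$ given $(v,\ell)$, then $H(y)\ge H(v)-\log(c_a+1)$.
\end{lem}

\emph{Proof:} Let $f=p^{1/a}$, where $p$ is the mass function of $y$. Let $\bar f(v)$ be the largest average of $f$ over a coset of $\F v$. Each direction contains $q-1$ nonzero vectors, and $\bar f(0)\le1$. So~(\ref{eq:eot}) gives $\sum_v\bar f(v)^a\le c_a+1$. Jensen's inequality on each $\ell$ gives $-H(y)=a\E\log f(y)\le\E\log\bar f(v)^a$. A second use of Jensen's inequality gives $H(v)+\E\log\bar f(v)^a\le\log(c_a+1)$. \hfill$\blacksquare$

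\begin{lem}\label{lem:exp}
For the channels of Lemma~\ref{lem:embed},
\begin{align*}
C_0-C_R(n)&=(\E\dim V_n)\log q+o(\log q),\\
C_0-C_T(n)&=H(v_n)+o(\log q).
\end{align*}
\end{lem}

\emph{Proof:} If $n_1=0$, then $(U,x)$ is independent of $(s,O_R)$. Hence $\Lambda^-=\Lambda^+=H(\sigma|O_R)=(\E\dim V_n)\log q$.

Now let $n_2=0$. Draw $-x$ uniformly from the coset of $V_n$ that contains $\sigma$. Then $\sigma+x$ has the law of $v_n$, so $\Lambda^+\le H(v_n)$.

Conversely, take any $(U,x)$, and draw $v_n$ from $O_T$ with separate randomness. Given $(O_T,U,x,v_n)$, the vector $y=\sigma+x$ is uniform on a coset of $V_n$, which is a union of cosets of $\F v_n$. So Lemma~\ref{lem:kakeya} applies conditionally on $U$, and
\[
H(y|U)\ge H(v_n|U)-O(1)\ge H(v_n)-I(U;O_T)-O(1).
\]
Thus $\Lambda^-\ge H(v_n)-O(1)$. \hfill$\blacksquare$

\subsection{Achievability of the Region}
The \emph{profile} of a scheme consists of the limits
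\[
\tau_n=\lim_{q\to\infty}\frac{H(v_n)}{\log q},\qquad\rho_n=\lim_{q\to\infty}\E\dim V_n.
\]
By Lemma~\ref{lem:exp}, the scheme yields a family with exponents $\tau_n/a$ and $\rho_n/a$, and $a=\tau_0$. Profiles add under direct sums, in which the blocks have disjoint coordinates and independent matrices. Two kinds of block suffice.

Both use Shamir's construction. To \emph{share} a vector $k$ of coordinates \emph{at threshold} $i\ge1$, add hidden vectors $k_1,\ldots,k_{i-1}$ of the same length. Then include in $\Theta$ the rows that compute $k+k_1\omega+\cdots+k_{i-1}\omega^{i-1}$, where $\omega$ is uniform on $\F$. With probability tending to one, the points $\omega$ of $n$ observations are distinct and nonzero. In that case the vanishing of the $n$ shares forces $k=0$ if $n\ge i$, and allows every value of $k$ if $n<i$.

\emph{Step blocks:} For $j\ge0$, take $a=1$ and share $\sigma$ at threshold $j+1$. The profile is
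\[
\tau_n=\rho_n=\mathbf 1\{n\le j\}.
\]

\emph{Ramp blocks:} For $1\le i\le j$ and $b\ge1$, take $a=jb+1$. Add a hidden key $k\in\F^a$ and share it at threshold $i$. Also include in $\Theta$ the rows that compute $\Gamma(\sigma+k)$, where $\Gamma$ is an independent uniform $b\times a$ matrix.

Suppose that the points $\omega$ are distinct and nonzero. If $n<i$, the choice $k=-\sigma$ shows that $V_n=\F^a$. If $n\ge i$, then $V_n$ is the kernel of a uniform $nb\times a$ matrix, which has dimension $(a-nb)^+$ with probability tending to one. For $n>j$ this dimension is zero. For $i\le n\le j$ the kernel is always nonzero and its law is invariant under $\mathrm{GL}_a(\F)$. Then $v_n=0$ with probability at most $1/q$, and otherwise $v_n$ is uniform on the nonzero vectors. The profile is therefore
\begin{align*}
\tau_n&=(jb+1)\mathbf 1\{n\le j\},\\
\rho_n&=\tau_n-nb\,\mathbf 1\{i\le n\le j\}.
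\end{align*}

\emph{Proof of achievability:} Let $(t_n)$ and $(r_n)$ satisfy the conditions of Theorem~\ref{thm:region}. Fix $m\ge1$, and reset $t_n=r_n=0$ for $n>m$. This preserves~(\ref{eq:region}). Put $\delta_n=(t_n-r_n)/n\ge0$ for $n\ge1$. The last inequality in~(\ref{eq:region}), at $n=j+1$, says that $\delta_{j+1}\le r_j-r_{j+1}$. Substituting $r_n=t_n-n\delta_n$, and using $t_{j+1}\le t_j$, we obtain
\begin{equation}
j(\delta_j-\delta_{j+1})^+\le t_j-t_{j+1},\qquad j\ge1.\label{eq:key}
\end{equation}

For $1\le i\le j\le m$, let $\lambda_{ij}$ be the Lebesgue measure of the set of levels $z>0$ for which $\{i,\ldots,j\}$ is a maximal run of consecutive indices $n\ge1$ with $\delta_n>z$. Then
\[
\delta_n=\sum_{i\le n\le j}\lambda_{ij},\qquad\sum_i\lambda_{ij}=(\delta_j-\delta_{j+1})^+.
\]
By~(\ref{eq:key}) and $t_1\le t_0$, the numbers $\gamma_j=t_j-t_{j+1}-j\sum_i\lambda_{ij}$, $0\le j\le m$, are nonnegative. They satisfy
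\[
t_n=\sum_{j\ge n}\Big(\gamma_j+j\sum_i\lambda_{ij}\Big),\qquad r_n=t_n-n\sum_{i\le n\le j}\lambda_{ij}.
\]

For large $L$, form the direct sum of $\fl{L\gamma_j}$ step blocks for each $j$ and one ramp block with $b=\fl{L\lambda_{ij}}+1$ for each $(i,j)$. Its profile is $(Lt_n,Lr_n)$, up to errors bounded in terms of $m$. In particular $a/L\to1$ as $L\to\infty$.

Choose $L$ large and then $q$ large. This gives a triple with $P=Q\ge m$ whose normalized losses are within $1/m$ of $t_n$ and $r_n$ for all $n\le m$. These triples, for $m=1,2,\ldots$, form the required family. This completes the proof of Theorem~\ref{thm:region}. \hfill$\blacksquare$

\section{SPECIALIZATION AND GENERALIZATION}\label{sec:special}
\subsection{The Worst-Case Exchange Rate}
\begin{cor}\label{cor:rate}
Let $k,m\ge1$ and $0\le\rho\le1$. Among the families of Theorem~\ref{thm:region} with $r_k=\rho$, the largest value of $t_m$ is $1$ if $m\le k$, and
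\[
\min\left\{1,\ \frac{m}{m-k}\,\rho\right\}\quad\text{if }m>k.
\]
\end{cor}

\emph{Proof:} Always $t_m\le t_0=1$. Let $m>k$. By~(\ref{eq:key}), $k(\delta_j-\delta_{j+1})\le t_j-t_{j+1}$ for $j\ge k$. Summing over $k\le j<m$ gives $t_m-k\delta_m\le r_k$. Since $\delta_m\le t_m/m$, the upper bound follows.

Conversely, let $\tau\ge\rho$ be the claimed value. For $1\le n\le\max\{m,k\}$, put $t_n=\tau$ and $r_n=\tau-n(\tau-\rho)/k$. Put $t_n=r_n=0$ for larger $n$. These sequences satisfy~(\ref{eq:region}), and $r_k=\rho$. \hfill$\blacksquare$

\emph{Remarks:}

1) For $\rho=0$, the corollary says that one extra observation at the transmitter is sufficient, and in general necessary. For $m=2k$, it says that doubling the number of observations keeps the transmitter's exponent within twice the receiver's, and that the factor two is best possible.

2) The precoder in~(\ref{eq:mod}) works symbol by symbol, while our converses allow non-causal encoding. All our results therefore hold also when the transmitter's observations are causal.

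3) The examples do not depend on the noise being discrete. Adding a sufficiently small Gaussian variable to each $Z_i$ preserves the recovery of $O_i$ from $M_i$, and cannot increase any capacity. So the laws $F$ may be taken to be finite Gaussian mixtures.

\subsection{Observations at Both Terminals}
For Gaussian noises, $C(n_1,n_2)$ depends only on $n_1+n_2$~\cite{PR}. One might hope that in general a divided placement does at least as well as the worse undivided one, perhaps with a few extra observations. This is false.

\begin{thm}\label{thm:split}
For every $n\ge2$ there is a family with $P=Q$ for which $t_n=r_n=0$ and $\beta(n-1,n-1)=1$.
\end{thm}

\emph{Proof:} Fix $b\ge2$. Take $a=1$ and $d=nb$, and let $\Theta$ be a uniform $b\times d$ matrix. With probability tending to one, $n$ such matrices have trivial common kernel. By Lemma~\ref{lem:exp}, $t_n=r_n=0$.

Now let $n_1=n_2=n-1$. Let $\Theta_T$ and $\Theta_R$ collect the matrices at the two terminals, and let $K_T$ and $K_R$ be their common kernels. Let $\mathcal E$ be the event that both kernels have dimension $b$, that $K_T\cap K_R=\{0\}$, and that $\pi$ does not vanish on $K_T$. Since $2b\le d$, we have $\Pr(\mathcal E)\to1$.

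Let $\Pi=(U,x)$ be drawn from $O_T$. Let $A:\F^d\to\F^d/K_T$ be the quotient map, and put $z=As$. Given $(\Theta_T,z)$, the observations $O_T$ are independent of $(s,O_R)$. So $\Pi$ is in effect drawn from $(\Theta_T,z)$. Likewise, conditioning on $O_R$ amounts to conditioning on $\Theta_R$ and the coset $s+K_R$.

On $\mathcal E$, the space $J=AK_R$ has dimension $b$. Define a linear functional $\lambda$ on $J$ by $\lambda(Ak)=\pi k$ for $k\in K_R$. Given $(\Theta_T,J)$, the space $K_R$ is the image of a uniformly chosen linear right inverse of $A$ on $J$. Such inverses differ by arbitrary linear maps $J\to K_T$, and $\pi$ is nonzero on $K_T$. Hence $\lambda$ is uniform on the dual of $J$. It remains uniform given the coset $z+J$ as well, because $s$ is uniform and independent of the matrices.

Condition on $\Omega=(O_R,\Theta_T)$, on the event $\mathcal E$. Then $z$ is uniform on the coset $z+J$, and $\sigma$ is an affine function of $z$ with linear part $\lambda$. The conditional law of $(z,\Pi)$ depends only on $\Theta_T$, $J$ and this coset, and so does not involve $\lambda$.

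A uniformly chosen basis of the dual of $J$ determines $z$ within its coset, and each basis element is a uniform nonzero functional. By subadditivity of entropy, a uniform nonzero functional of $z$ therefore has, on average, at least $1/b$ of the conditional entropy of $z$ given $\Pi$. Averaging over $\Omega$,
\[
H(\sigma|\Pi,\Omega)\ge(1-q^{-b})\Pr(\mathcal E)\log q-\tfrac1bI(z;\Pi|\Omega).
\]
Both $z$ and $\Theta_T$ are functions of $O_T$, and $x$ takes $q$ values, so
\[
I(z;\Pi|\Omega)\le I(U;O_T|O_R)+\log q.
\]
Finally, $H(\sigma+x|U,O_R)\ge H(\sigma|\Pi,\Omega)$. These three inequalities give
\[
\Lambda^-\ge\left(1-\tfrac1b-o(1)\right)\log q.
\]
Apply Lemma~\ref{lem:embed}, and let $b\to\infty$ with $q$ sufficiently large for each $b$. Since $C(n-1,n-1)\ge C(0,0)$, the resulting family has $\beta(n-1,n-1)=1$. \hfill$\blacksquare$

\section{CONCLUSION}\label{sec:concl}
Once the observation noise is allowed to be non-Gaussian, the transmitter--receiver equivalence of~\cite{PR} is replaced by an inequality: moving all observations to the transmitter costs at most the sum of their marginal values, up to the term $\kappa_n$. For identically distributed noises and $P\ge Q\to\infty$, this inequality and monotonicity describe the residual exponents completely. We have not determined the region for non-identical noises, the full array $\beta(n_1,n_2)$ for divided observations, or the behavior when $Q$ is much larger than $P$. In the last case the channel output itself acts as a further receiver observation.

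\end{document}
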